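# On the Uniqueness of FROG for All Pulses with a Sparse Spectrum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequency-resolved optical gating (FROG) characterizes an ultra-short laser pulse through the power spectra of its products with delayed copies of itself. These data are known to determine almost all band-limited signals. Such a guarantee says nothing about a particular structured pulse, or about a spectrum with gaps. We ask how many spectral lines are needed before the word "almost" can be dropped. Suppose that each of the $B$ frequencies of the band is occupied independently with probability $K/B$, where $K\le B/(\log B)^{22}$. We prove that there is a sharp threshold at $K=\sqrt{2B\log B}$. Above it, with high probability, *every* pulse with this spectral support is determined by its trace, up to trivial ambiguities. Below it, with high probability, every power spectrum with this support is shared by two inequivalent pulses with the same trace.

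## I. Introduction

Optical detectors record intensities, so the phase of a laser pulse has to be computed from phaseless data. In one dimension the power spectrum is not enough. FROG supplies more data by mixing the pulse with a delayed copy of itself in a second-harmonic crystal and recording one spectrum per delay [2].

Uniqueness for the continuous model was studied in [3]. For the discrete model, Bendory, Sidorenko and Eldar [1] gave a uniqueness theorem for almost all band-limited signals with known power spectrum. Bendory, Edidin and Eldar [4] showed that $3B$ samples of the trace determine a generic signal of bandwidth $B$, and Li, Ma and Han [5] treated generic analytic signals. Recently, Pinilla [6] gave certificates under which a convex program recovers a pulse from a suitable initial estimate.

The uniqueness theorems in [1], [4], [5] discard a set of measure zero. Many pulses of interest lie in such sets, among them transform-limited pulses, binary phase codes, and all pulses whose spectrum has gaps. Gaps can destroy uniqueness: the phase relations among well-separated spectral components may be lost [7]. Since the spectrum is easy to measure, one would like to certify uniqueness by looking at it. This suggests the following question.

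*For which sets of spectral lines is every pulse, whatever its amplitudes and phases, determined by its FROG trace?*

The proof in [1] indicates where the difficulty lies. It recovers each row of an array of products up to a phase, and then aligns the rows through a linear system. The homogeneous solutions of that system are the Freiman homomorphisms of the spectral support. For random subsets of $\mathbb Z_N$, Conlon and Gowers [9], improving on Fiz Pontiveros [8], showed that these are all trivial once the set has $C(N\log N)^{1/3}$ elements. However, when a pulse gates itself, each row is symmetric and can also be conjugated without changing the data. Uniqueness for all pulses must therefore survive an arbitrary pattern of unknown signs. This requirement is an analogue of the complement property in real phase retrieval [10].

We answer the question for random supports, including the exact constant: $\sqrt{2B\log B}$ lines are needed, and they suffice. In particular, a vanishing fraction of the band can guarantee uniqueness with no exceptional signals. We know of no earlier result of this kind for spectra with gaps.

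Section II sets up the model. Section III states the result, Section IV proves it, and Section V discusses its limits.

## II. Model and Background

We use the model of [1] with unit delay step. The FROG trace of a periodic signal $\mathbf x\in\mathbb C^N$ is

$$
\mathbf Z[k,m]=\Big|\sum_{t=0}^{N-1}\mathbf x[t]\,\mathbf x[t+m]\,e^{-2\pi jkt/N}\Big|^2,\qquad 0\le k,m<N .
$$

Write $[B]=\{0,\dots,B-1\}$ and assume $N\ge 2B-1$. We call $\mathbf x$ *band-limited* if its DFT $\hat{\mathbf x}$ vanishes outside $[B]$. Its *support* is $A=\{a:\hat{\mathbf x}[a]\neq0\}$, and the elements of $A$ are its *lines*. Its phase is the function $\phi:A\to\mathbb T=\mathbb R/2\pi\mathbb Z$ with $\hat{\mathbf x}=|\hat{\mathbf x}|e^{j\phi}$.

A $\mathbb T$-valued function is *affine* if it has the form $a\mapsto\alpha+\beta a$ with $\alpha,\beta\in\mathbb T$. The trivial ambiguities are global phase, translation by a real amount, and conjugate reflection [1], [4]. They preserve $|\hat{\mathbf x}|$ and replace $\phi$ by $\pm\phi$ plus an affine function.

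We say that $A$ is **determining** if, for every $\mathbf x$ with support $A$, each band-limited signal with the same trace differs from $\mathbf x$ by a trivial ambiguity.

Let $A_h=\{a:a,a+h\in A\}$. A *quadruple* is a symbol $Q=(a,b;h)$ with $h\ge1$ and $a<b$ in $A_h$. Its points are $a,\,a+h,\,b,\,b+h$, where the middle two may coincide. Put

$$
\partial_Q f=f(b+h)-f(b)-f(a+h)+f(a),
$$

and say that $f$ *respects* $Q$ if $\partial_Qf=0$. Affine functions respect every quadruple. The *twin* of $Q$ is $(a,a+h;b-a)$. It has the same points and the same operator $\partial$. A *companion* of $Q$ is any other quadruple $(a',b';h)$ with $a'+b'=a+b$.

For two signals with the same Fourier magnitudes and phases $\phi,\phi'$, we always write

$$
f=\phi'-\phi,\qquad g=\phi'+\phi .
$$

The signals differ by a trivial ambiguity exactly when $f$ or $g$ is affine. We call a quadruple *covered* if $f$ or $g$ respects it. Subtracting affine functions from $f$ and $g$ does not change which quadruples are covered.

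## III. Uniqueness Result

The following proposition describes the information in the trace. It is proved in the Appendix. Its first part is the familiar recovery of the spectrum from the frequency marginal, see [11].

**Proposition 1.** *Band-limited signals with the same trace have the same Fourier magnitudes. For signals with the same Fourier magnitudes and support $A\subset[B]$, the following hold.*

1. *If every quadruple is covered, then the traces agree.*
2. *If the traces agree and every companion of $Q$ is covered, then $Q$ is covered.*
3. *Suppose that $|A|\ge3$ and that two lines lie in no common quadruple. Then for every choice of positive magnitudes on $A$ there are two inequivalent signals with the same trace.*

For example, take $A=\{0,1,2,4\}$. Only affine functions respect all its quadruples, so the linear system of [1] has only trivial solutions. However, the lines $1$ and $4$ share no quadruple. The spectra $(1,e^{j},1,0,e^{j})$ and $(1,e^{j},1,0,e^{-j})$ are inequivalent and have the same trace.

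Our main result shows that this obstruction fixes the threshold. Logarithms are natural, and "whp" means with probability tending to one as $B\to\infty$.

**Theorem 2.** *Fix $0<\varepsilon<1$. Let $A$ contain each element of $[B]$ independently with probability $p=K/B$, where $K\to\infty$ and $K\le B/(\log B)^{22}$.*

1. *If $K^2\ge(2+\varepsilon)B\log B$, then whp $A$ is determining.*
2. *If $K^2\le(2-\varepsilon)B\log B$, then whp two lines of $A$ lie in no common quadruple, and $A$ is not determining.*

Only the support is random. In part 1, the signal and its competitor may be chosen adversarially after $A$ is drawn.

**Corollary 3.** *The same threshold holds in the setting of [1], where the power spectrum is measured and the competing signal is any vector in $\mathbb C^N$.*

*Proof.* A competitor with the same power spectrum is band-limited, and the ambiguous pairs of Proposition 1 have equal power spectra. ∎

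## IV. Proof of Theorem 2

Subsections A–E prove part 1. We first work in a window at the lower edge of the band, where every quadruple can be read from the trace. There we show that $f$ or $g$ is affine at most lines, and then that one of them is affine at all lines. This order of argument follows [9]. We then extend the conclusion through the band, one line at a time. Subsection F proves part 2.

### A. Notation and standard estimates

Set

$$
M=\min\{B,\lfloor p^{-2}\log^3B\rfloor\},\qquad W=A\cap[M],\qquad n=pM,\qquad \lambda=p^2M .
$$

For large $B$ we have $(2+\varepsilon)\log B\le\lambda\le\log^3B$ and $\log^{22}B\le n=o(M)$. If $M<B$, then $\lambda\sim\log^3B$. Since $n^2=\lambda M\le B\log^3B$,

$$
\lambda/2\ge(1+\varepsilon/3)\log n^2. \tag{1}
$$

Let $G$ be a fixed graph on $[B]$ with $e(G)$ edges and maximum degree at most $\Delta$. The inequalities of Harris and Janson [12, Section 2.2] give

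$$
(1-p^2)^{e(G)}\le\Pr[A\text{ contains no edge of }G]\le\exp\Big(-\frac{e(G)p^2}{1+2\Delta p}\Big). \tag{2}
$$

For $i\in[B]$, let $\sigma_i=1$ if $i<M/2$ and $\sigma_i=-1$ otherwise. Define

$$
H_i=\{h\text{ odd}:\ 0<h\le M/4,\ i+\sigma_ih\in A\},\qquad \Omega_i=[B]\cap\big([M]\cup(i-M,i+M)\big).
$$

The following properties hold whp.

- **(P1)** For all $i$, we have $|H_i|\ge0.12n$, and every subset of $H_i$ of size at least $0.05n$ has greatest common divisor $1$.
- **(P2)** $|A_h\cap I|\le14\lambda$ for all $h\ge1$ and all intervals $I$ of at most $M$ integers.
- **(P3)** If $M<B$, then $|A_h\cap I|\ge\lambda/20$ for all $h\ge0$ and all intervals $I$ with $|I|\ge M/3$ and $I\cup(I+h)\subset[B]$.

These follow from Chernoff bounds and a union bound over $O(B^3)$ choices. For (P1), the mean of $|H_i|$ is $(1+o(1))n/8$, and the mean number of multiples of any $d\ge2$ in $H_i$ is at most $(1+o(1))n/24$. For (P2) and (P3) with $h\geq1$, split the pairs $\{a,a+h\}$ by the parity of $\lfloor a/h\rfloor$. Each class consists of disjoint pairs, so its count is binomial.

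### B. Reading quadruples from the trace

A *cube at $a$* is a set $a+\{0,v_1\}+\{0,v_2\}+\{0,v_3\}$ with nonzero integer generators $v_1,v_2,v_3$.

**Lemma 4.** *Let $Y$ be a finite set of integers containing $a$, and restrict each generator to a given interval of length at most $3M$. Summing over the generators whose cube $\mathcal C$ at $a$ is not contained in $Y$,*

$$
\sum p^{|\mathcal C\setminus Y|}=O(|Y|^7\lambda^3p).
$$

*Proof.* The *pattern* of a cube lists which vertices coincide and which vertices equal which elements of $Y$. There are $O(|Y|^7)$ patterns. The equalities of a pattern define an affine subspace $\Pi\subset\mathbb R^3$ of generators, of dimension $d$ say, containing $O(M^d)$ admissible triples. Since $M^dp^{2d+1}\le\lambda^3p$, it suffices to show that $|\mathcal C\setminus Y|\ge2d+1$. For $d=0$ this is assumed.

Let $d\ge1$, and regard the generators and vertices as affine functions on $\Pi$. Distinct nonconstant vertex functions give distinct points of $\mathcal C\setminus Y$. The generator functions are nonzero and span a space of dimension $\rho\in\{d,d+1\}$. A cube with nonzero generators of rank $\rho$ has at least $2\rho+2$ distinct vertices.

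If $\rho=d$, the span contains no nonzero constant. Only one vertex function is then constant, and at least $2d+1$ remain.

If $\rho=d+1$, we use the fact that the constant functions form a straight line. For $\rho=3$, a straight line misses at least six vertices. For $\rho=2$, the cube either contains the vertices of a convex hexagon or consists of two parallel rows of at least three points. A straight line then misses at least three vertices. ∎

**Lemma 5.** *Whp, for every quadruple with points in $W$, either it or its twin has no companion. Hence, if two signals with support $A$ have the same trace, then all quadruples in $W$ are covered.*

*Proof.* Let $(a',b';h)$ be a companion of $(a,b;h)$, and put $u=a'-a$ and $v=b'-a$. Then $u,v\ne0$, $|u|\neq|v|$ and $u+v=b-a$. Moreover, $A$ contains the cube $\mathcal C$ at $a$ with generators $h,u,v\in(-M,2M)$. A companion of the twin gives a second cube $\mathcal C'\subset A$ at $a$ in the same way.

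Apply Lemma 4 with $Y=\{a\}$ and then with $Y=\mathcal C$. The expected number of configurations with $\mathcal C'\not\subset\mathcal C$ is

$$
O\big(n(\lambda^3p)^2\big)=O(\lambda^7p)=o(1).
$$

If $\mathcal C'\subset\mathcal C$, then $\mathcal C$ contains points $y$ and $y+u+v$ with $y\notin\{a,a+h\}$. This forces one of boundedly many nontrivial linear relations on $(h,u,v)$. There are two cases.

If $h,|u|,|v|$ are distinct, then $|\mathcal C|\ge7$. The expected number of such cubes is $O(M^3p^7)=o(1)$.

Otherwise, say $|u|=h$, and then $|\mathcal C|\ge5$. Here $\mathcal C=P\cup(P+v)$, where $P=a+\{0,h\}+\{0,u\}$ is a three-term progression. The only $y\in P$ with $y+u\in P$ are $a$ and $a+h$, so the forced relation involves $v$. The expected number of such cubes is $O(M^2p^5)=o(1)$.

The last assertion follows from Proposition 1(2). ∎

### C. Functions with many constant differences

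We need estimates that hold for all phase functions at once. We obtain them by describing the relevant sets through small subsets of $A$, like the fingerprints of the container method [13], [14].

A *record* consists of an index $i\in[B]$, a set $J\subset\Omega_i$ with $|J|\le\eta n$, and a labelling of $J$ by a fixed finite alphabet $\Sigma$. A *rule* is a map, not depending on $A$, that assigns to each record a set $V\subset[M]$ or a graph $G$ on $[M]$. We use only a bounded number of rules, and say that the record *specifies* $V$ or $G$.

**Lemma 6.** *Fix $0<\gamma<1$ and $\Sigma$, and fix $\eta>0$ sufficiently small in terms of them. For any rule, whp every record with $J\subset A$ satisfies the following.*

*(a) $\big||A\cap V|-p|V|\big|\le\gamma n$.*

*(b) If, for some $D\ge1/p$, the graph $G$ has maximum degree at most $2D$ and at least $\gamma DM$ edges, then $A\setminus J$ contains an edge of $G$.*

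*Proof.* Fix a record and condition on $J\subset A$. For $\eta\le\gamma/4$, the Chernoff bound on $V\setminus J$ shows that (a) fails with probability at most $2e^{-cn}$, where $c=c(\gamma)>0$. In (b), deleting $J$ removes at most $2D|J|\le\gamma DM/2$ edges. By (2), the failure probability is at most $e^{-\gamma n/10}$. Finally,

$$
\sum_{\text{records}}p^{|J|}\le B\sum_{t\le\eta n}\frac{(3|\Sigma|n)^t}{t!}\le B\,(3e|\Sigma|/\eta)^{\eta n}.
$$

Since $\log B=o(n)$, the union bound succeeds for small $\eta$. ∎

**Lemma 7.** *Fix a sufficiently small $\delta>0$. Whp, for all $i\in[B]$ and all $S\subset W$ with $|S|\le2\delta n$, all but at most $\delta n$ elements of $H_i$ are differences of two elements of $W\setminus S$.*

*Proof.* Otherwise, let $X$ consist of $D=\lfloor\delta n\rfloor$ exceptions. Note that $Dp\sim\delta\lambda\to\infty$. A record on $J=S\cup(i+\sigma_iX)$ specifies the graph that joins the points of $[M]$ whose distance lies in $X$. This graph has at least $3DM/4$ edges and maximum degree at most $2D$. Lemma 6(b) gives a contradiction. ∎

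Phases take infinitely many values, whereas labels do not. The next lemma bridges this gap. Let $\|\cdot\|$ denote the distance to $0$ in $\mathbb T$.

**Lemma 8.** *Let $w\in\mathbb T^q$, and let $(s_e)_{e\in E}$ be a finite family of signed sums of at most five coordinates. Let $E_0\subset\{e:s_e(w)\ne0\}$. There is $\tilde w\in\mathbb T^q$, all of whose coordinates are multiples of $2\pi/100$, such that*

$$
E'=\{e:\|s_e(\tilde w)\|>\pi/6\}
$$

*is contained in $\{e:s_e(w)\neq0\}$ and contains at least a quarter of $E_0$.*

*Proof.* For $\vartheta\ne0$ in $\mathbb T$, the averages of $\cos k\vartheta$ over $k=1,2,\dots$ tend to zero. Hence some integer $k$ satisfies $\sum_{e\in E_0}\cos s_e(kw)\le|E_0|/8$. At least a quarter of these cosines are at most $1/2$, which means that $\|s_e(kw)\|\ge\pi/3$. Obtain $\tilde w$ by rounding $kw$. This changes each sum by at most $\pi/20$. ∎

Call $h\in[M]$ a *$\theta$-period* of $F:[M]\to\mathbb T$ if $F(y+h)-F(y)$ equals a constant $c_h$ for all but at most $\theta M$ values $y\in[M-h]$. The following is a linearity test in the spirit of [15].

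**Lemma 9.** *Fix $c,\theta>0$, and let $M$ be large. Suppose that $P\subset(0,M/4]$ is a set of $\theta$-periods of $F$ with $|P|\ge cM$ and $\gcd P=1$. Then $F$ agrees with an affine function outside $O_c(\theta M)$ points.*

*Proof.* If $h\ge h'$ are $\theta$-periods and $h+h'<M$, then $h+h'$ and $h-h'$ are $4\theta$-periods. For the sum this is immediate. For the difference, pass from $y$ to $y+h-h'$ through $y+h$ if $y+h<M$, and through $y-h'$ otherwise.

Let $q=\max P$. The Cayley graph of $\mathbb Z_q$ generated by $\pm P$ is connected, and its closed neighbourhoods have at least $|P|$ elements. Its diameter is therefore at most $3q/|P|\le1/c$. Each step in this graph uses at most two of the operations above. Thus every $h\le q$ is an $O_c(\theta)$-period. Since $q\ge cM$, further additions show that every $h<M$ is a $\theta'$-period, with $\theta'=O_c(\theta)$.

If $h+1<(1-3\theta')M$, then some triple $y,\,y+1,\,y+h+1$ avoids all the exceptions, so $c_{h+1}=c_h+c_1$. Hence $c_h=hc_1$ in this range. The function $F(y)-c_1y$ therefore takes equal values on all but $O(\theta'M^2)$ pairs of points, so it is constant outside $O(\theta'M)$ points. ∎

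Call $h$ *flat* for $f:W\to\mathbb T$ if there is a constant $c_h$ such that $f(a+h)-f(a)=c_h$ whenever $a,a+h\in W$.

**Proposition 10.** *Fix $\delta>0$. Whp the following holds for all $i\in[B]$ and all $f:W\to\mathbb T$. If at least $0.06n$ elements of $H_i$ are flat for $f$, then $f$ agrees with an affine function outside at most $\delta n$ lines.*

*Proof.* Take $\theta$ small in terms of $\delta$, put $\gamma=\theta/5$, and take $\eta\le0.03$ as in Lemma 6. The labels will encode membership in three sets, together with at most two rounded values from Lemma 8. Put $D=\lfloor\eta n/3\rfloor$. Then $Dp\to\infty$ and $D^2/M\to\infty$.

*Step 1: extending $f$.* Choose a set $X\subset H_i$ of $D$ flat differences. We build $Y\subset W$ greedily, until the set

$$
C=[M]\cap\big((Y+X)\cup(Y-X)\big)
$$

misses at most $\theta M$ points of $[M]$.

Suppose that it still misses more. Adding a point $y\in[M]$ to $Y$ would add at most $2D$ points to $C$, and at least $\theta D$ on average. So at least $\theta M/4$ choices of $y$ add at least $\theta D/2$ points. These choices are specified by a record on $Y\cup(i+\sigma_iX)$, and Lemma 6(a) shows that one of them lies in $A$. The process ends within $2M/(\theta D)\le D$ steps.

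For each $z\in C$, take the lexicographically first representation $z=y\pm h$ with $y\in Y$ and $h\in X$. Set $F(z)=f(y)\pm c_h$, and set $F=0$ outside $C$. By flatness, $F=f$ on $A\cap C$.

*Step 2: most flat differences are periods of $F$.* For a flat $h$, call $\{z,z+h\}\subset C$ a *violation* if $F(z+h)-F(z)-c_h\ne0$. No violation is contained in $A$.

Suppose that a set $X'\subset H_i$ of $D$ flat differences has at least $\theta M$ violations each. The expressions $F(z+h)-F(z)-c_h$, for $h\in X'$, are signed sums of five of the numbers

$$
f(y)\quad(y\in Y),\qquad c_h\quad(h\in X\cup X').
$$

The form of these sums depends only on $X$, $X'$ and $Y$. By Lemma 8, a record on $Y\cup(i+\sigma_i(X\cup X'))$ specifies a graph that consists of at least $\theta DM/4$ violations. Its maximum degree is at most $2D$. This contradicts Lemma 6(b).

Consequently, at least $0.06n-D\ge0.05n$ elements of $H_i$ are $3\theta$-periods of $F$. They have greatest common divisor $1$ by (P1). By (P2), and since $n^2=\lambda M$, they have at least $10^{-5}M$ distinct positive differences. These differences are $12\theta$-periods. Lemma 9 now gives an affine function $\psi(z)=\alpha+\beta z$ that equals $F$ outside $O(\theta M)$ points.

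*Step 3: returning to $A$.* On $C$ we have

$$
F(z)-\psi(z)=(f(y)-\psi(y))\pm(c_h-\beta h).
$$

Let $E_0=\{z\in A\cap C:f(z)\ne\psi(z)\}$. By Lemma 8, a record specifies a set $V\subset\{F\neq\psi\}$ that contains a quarter of $E_0$. Lemma 6(a) gives $|E_0|\le4|A\cap V|=O(\theta n)$. It also gives $|W\setminus C|\le2\theta n$. The implied constants are absolute, so a small $\theta$ completes the proof. ∎

### D. Uniqueness in the window

**Proposition 11.** *Whp, for all $f,g:W\to\mathbb T$ such that every quadruple in $W$ is covered, $f$ or $g$ is affine.*

*Proof.* Fix $\delta$ small in terms of $\varepsilon$, and suppose that neither function is affine.

Every $h\geq1$ is flat for $f$ or for $g$. Indeed, suppose that two pairs at distance $h$ have different $f$-increments. They then have the same $g$-increment. Any third pair differs from one of them in its $f$-increment, and so it shares that $g$-increment.

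By (P1), we may assume that $0.06n$ elements of $H_0$ are flat for $f$. By Proposition 10, after subtracting an affine function, $S=\{f\ne0\}$ satisfies $0<|S|\le\delta n$.

Take $i\in S$. By Lemma 7, for all but $2\delta n$ values $h\in H_i$, the line $i+\sigma_ih$ lies in $W\setminus S$, and $W\setminus S$ contains a pair at distance $h$. Such an $h$ is not flat for $f$, so it is flat for $g$. By Proposition 10 again, we may assume that $T=\{g\neq0\}$ satisfies $0<|T|\le\delta n$.

If some $i$ belonged to $S\cap T$, the same argument with $S\cup T$ would give an $h$ that is flat for neither function. Hence $S$ and $T$ are disjoint. By symmetry, assume that $|S|\le|T|=t$, and let $i=\min S$.

Join distinct $a,b\in[M]\setminus(S\cup T)$ if

$$
a+b=i+\ell\quad\text{or}\quad|a-b|=|i-\ell|\qquad\text{for some }\ell\in T .
$$

If $A$ contained an edge, then $a,b,i,\ell$ would be the points of a quadruple with $\partial f=\pm f(i)\ne0$ and $\partial g=\pm g(\ell)\neq0$. So $A$ contains no edge. It remains to show that whp no such sets $S,T\subset A$ exist.

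Distinct $\ell$ give distinct sums, and each distance arises from at most two values of $\ell$. At most $t^2$ pairs satisfy both a sum condition and a distance condition. Degrees are at most $3t$, so at most $6t^2$ pairs meet $S\cup T$. Since $|i+\ell-M+1|+|i-\ell|\le M-1$, the number of edges is at least

$$
\sum_{\ell\in T}\Big(\frac{M-1-|i+\ell-M+1|}{2}+\frac{M-|i-\ell|}{2}\Big)-7t^2\ \ge\ (1-o(1))\frac{tM}{2}.
$$

By (2), the expected number of pairs $(S,T)$ with a given $t$ is at most

$$
\Big(\frac{en}{t}\Big)^{2t}\exp\Big(-(1-o(1))\frac{t\lambda/2}{1+6tp}\Big). \tag{3}
$$

Choose $\kappa>0$ small in terms of $\varepsilon$. If $tp\le\kappa$, then (1) bounds (3) by $(e^2n^{-\varepsilon/2})^t$. If $tp>\kappa$, then (3) is at most $(e/\delta)^{2\delta n}e^{-\kappa n/3}$, which is at most $e^{-\kappa n/6}$ for small $\delta$. The sum over $1\le t\le\delta n$ tends to zero. ∎

If $M=B$, then Lemma 5 and Proposition 11 prove part 1 of the theorem.

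### E. From the window to the band

Assume now that $M<B$, so that $\lambda\sim\log^3B$. Quadruples outside the window may have many companions. We show that those we need have only companions that are already known to be covered.

Let $i\ge M$ and $z<i$ be lines, and put $h=i-z$. Call $z$ *spoiled for $i$* if there are $a'<a<\min\{z,M\}$ in $A_h$ with $z+a-a'\in A_h$. Put $r=\lceil\log B\rceil$.

**Lemma 12.** *Whp, for every line $i\ge M$, each interval of at most $M$ integers contains at most $7r$ lines spoiled for $i$.*

*Proof.* A spoiled $z$ belongs to the cube at $i$ with generators $-h,\ a-a',\ a'-z$, and this cube is contained in $A$. Once $i$ and the interval are fixed, the generators range over intervals of length at most $2M$. If more than $7r$ lines are spoiled, we can choose $r$ such cubes successively, each with a point outside the earlier ones. By Lemma 4, the probability of this is at most

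$$
\big(O(r^7\lambda^3p)\big)^r\le(\log B)^{-5r}=o(B^{-3}).
$$

A union bound over $i$ and the interval completes the proof. ∎

**Proposition 13.** *Whp the following holds for any two signals with support $A$ and equal traces, and any line $i\ge M$. If $f$ or $g$ is affine on $A\cap[0,i)$, then $f$ or $g$ is affine on $A\cap[0,i]$.*

*Proof.* By symmetry, and after subtracting an affine function, assume that $f=0$ on $A\cap[0,i)$ and $f(i)\neq0$. We show that $g$ is affine on $A\cap[0,i]$.

Let $z<i$ be an unspoiled line, let $h=i-z$, and let $a\in A_h$ with $a<\min\{z,M\}$. Every companion $(a',b';h)$ of $(a,z;h)$ has $a<a'<b'<z$. Its points lie below $i$, so $f$ respects it. By Proposition 1(2), the quadruple $(a,z;h)$ is covered. Since $f$ does not respect it,

$$
g(a+h)-g(a)=g(i)-g(z). \tag{4}
$$

In particular, (4) holds whenever $a,a+h\in W$.

*Step 1: $g$ is affine at most lines of $W$.* By (4) and Lemma 12, all but $7r$ elements of $H_i$ are flat for $g$. Fix a small absolute constant $\delta$. By Proposition 10, after subtracting an affine function, $T=\{a\in W:g(a)\ne0\}$ has at most $\delta n$ elements.

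*Step 2: $T$ is empty.* Among the lines $z\in i-H_i$, let $U_0$ be the set of spoiled ones, and let $X$ be the set of unspoiled ones with $g(z)\ne g(i)$. Then $|U_0|\le7r$. Also $|X|\le\delta n$, by (4) and Lemma 7. Put $U=T\cup X\cup U_0$ and $t=\max\{|T|,|X|\}$, and suppose that $t\ge1$. Define a graph as follows.

- If $|X|=t$, its edges are the pairs $\{a,a+h\}\subset[M]$ with $i-h\in X$.
- Otherwise, its edges are the two-element sets $\{i-h,\ y+\sigma_yh\}$ with $y\in T$ and $h$ odd, $0<h\le M/4$.

The set $A\setminus U$ contains no edge. In the first case, (4) would give $g(i-h)=g(i)$. In the second, it would give $g(y)=0$.

Both graphs have maximum degree at most $2t$. In the second, each edge arises from at most four pairs $(y,h)$. Thus both have at least $tM/50$ edges disjoint from $U$. For fixed $i,T,X,U_0$, inequality (2) bounds the probability that $A$ contains none of these edges by

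$$
\exp(-\min\{t\lambda,n\}/250).
$$

Put $u=2t+7r$. Since $U\subset\Omega_i$, the sum of $p^{|U|}$ over all choices with a given $t$ is at most $B(60n/u)^u$. The logarithm of this quantity is $O(t\log^2B)=o(t\lambda)$. It is also at most $n/500$ for small $\delta$, because $u\le3\delta n$. The total failure probability is therefore at most $ne^{-\lambda/500}=o(1)$. So $g=0$ on $W$.

*Step 3: $g=0$ on $A\cap[0,i]$.* Otherwise, let $y\in[M,i]$ be the first line with $g(y)\ne0$. By (P3), more than $7r$ lines $b\in[M/2,M)$ have $z=b+i-y\in A$. Choose one for which $z$ is unspoiled, and put $h=i-z=y-b$. By (P3) again, there is $a\in A_h$ with $a<M/2$. Then

$$
g(y)-g(b)=g(i)-g(z)=g(a+h)-g(a)=0 .
$$

The first equality is trivial if $y=i$ and is (4) otherwise. The second is (4), and the third holds because $a+h<y$. Hence $g(y)=g(b)=0$, a contradiction. ∎

By Proposition 1, a band-limited competitor has the same magnitudes and support as $\mathbf x$. Lemma 5 and Proposition 11 show that $f$ or $g$ is affine on $W$. Applying Proposition 13 to the remaining lines in increasing order proves part 1.

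### F. Below the threshold

In this subsection, let $\lambda=K^2/B$, $q=e^{-\lambda/2}$ and $\kappa=(\log K)^{-2}$. The hypothesis gives $\lambda\le\max\{1,(2-\varepsilon)\log K^2\}$. Hence $\kappa\lambda\to0$ and $\kappa^2K^2q\to\infty$. Also $\lambda p\to0$.

Consider pairs $(i,\ell)$ in $[B]$ with $i<\kappa B$ and $\ell\ge(1-\kappa)B$. Let $G_{i\ell}$ join distinct $a,b\in[B]\setminus\{i,\ell\}$ if $a+b=i+\ell$ or $|a-b|=\ell-i$. This graph has maximum degree at most $3$ and $B/2+O(\kappa B)$ edges. A quadruple through $i$ and $\ell$ requires that $A$ contain either an edge of $G_{i\ell}$ or the midpoint $(i+\ell)/2$.

Let $\xi$ count the pairs with $i,\ell\in A$ for which neither occurs. By (2), with Harris's inequality for the midpoint, each pair is counted with probability $(1+o(1))p^2q$. Therefore

$$
\mathbb E\xi\sim\kappa^2K^2q\to\infty .
$$

Suppose that two pairs have different sums and different differences. Their graphs then share at most two edges. By (2), both pairs are counted with probability at most $(1+o(1))p^vq^2$, where $v\in\{3,4\}$ is the number of distinct endpoints. The terms with $v=4$ contribute at most $(1+o(1))(\mathbb E\xi)^2$ to $\mathbb E\xi^2$. Those with $v=3$ contribute $O\big((\mathbb E\xi)^2/(\kappa K)\big)$.

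Distinct pairs with the same sum or the same difference are disjoint. Each pair has $O(\kappa B)$ such partners, and the joint probability is $O(p^4q)$. These terms contribute $O(\kappa\lambda\,\mathbb E\xi)$. The diagonal contributes $\mathbb E\xi$.

Thus $\operatorname{Var}\xi=o((\mathbb E\xi)^2)$, and $\xi>0$ whp. Since $|A|\ge3$ whp, Proposition 1(3) completes the proof of Theorem 2. ∎

## V. Discussion

We have shown that FROG determines every pulse on a random set of spectral lines once their number exceeds $\sqrt{2B\log B}$. The constant has a simple origin. Two lines at opposite edges of the band share about $K^2/(2B)$ quadruples on average, and the threshold is the point at which all such pairs share at least one.

The result has limits. Adding a line to a determining set can destroy the property, so the theorem does not extend to denser supports by monotonicity. Our proof stops at $K=B/(\log B)^{22}$, and we have not optimized this exponent. All lines of $A$ must be present, since by Proposition 1 three lines that do not form a progression already carry ambiguous pulses. Finally, we use all delays and noiseless data, and we give neither a stability estimate nor an algorithm. It would be interesting to know how the threshold moves when only some of the delays are recorded.

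## Appendix

### Proof of Proposition 1

Since $2B-2<N$, there is no aliasing. As in [1],

$$
\mathbf Z[k,m]=\frac1{N^2}\Big|\sum_{a+b=k}\hat{\mathbf x}[a]\,\hat{\mathbf x}[b]\,e^{2\pi jmb/N}\Big|^2 .
$$

Expand the square. The frequencies in $m$ lie in $(-B,B)$, so they are distinct modulo $N$. The coefficient at frequency $h\ge0$ is $N^{-2}\mathbf R[h,k-h]$, where

$$
\mathbf R[h,s]=\sum_{a+b=s}\hat{\mathbf x}[a]\,\overline{\hat{\mathbf x}[a+h]}\;\overline{\hat{\mathbf x}[b]}\,\hat{\mathbf x}[b+h].
$$

Negative frequencies give the conjugate coefficients. Thus $\mathbf Z$ and $\mathbf R$ determine each other.

The numbers $\mathbf R[0,s]$ are the coefficients of the square of the polynomial $\sum_a|\hat{\mathbf x}[a]|^2w^a$. A polynomial with nonnegative coefficients is determined by its square, so the trace determines $|\hat{\mathbf x}|$.

For $h\ge1$, the term with $a=b$ depends only on $|\hat{\mathbf x}|$. Pairing the other terms gives

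$$
2\sum_{Q=(a,b;h),\ a+b=s}\big|\hat{\mathbf x}[a]\,\hat{\mathbf x}[a+h]\,\hat{\mathbf x}[b]\,\hat{\mathbf x}[b+h]\big|\cos\partial_Q\phi .
$$

The weights are positive, and $\cos\partial_Q\phi=\cos\partial_Q\phi'$ exactly when $Q$ is covered. This proves statements 1 and 2.

For statement 3, let $i$ and $\ell$ share no quadruple. Take $\phi=\mathbf 1_i+\mathbf 1_\ell$ and $\phi'=\mathbf 1_i-\mathbf 1_\ell$, in radians. Then $f=-2\cdot\mathbf 1_\ell$ and $g=2\cdot\mathbf 1_i$, so every quadruple is covered and the traces agree. An affine function with two zeros takes only values that are rational multiples of $\pi$. Since $|A|\ge3$, neither $f$ nor $g$ is affine. ∎
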